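\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\etaA}{\eta_{\star}}
\newcommand{\fA}{f_{\star}}
\newcommand{\thA}{\theta_{\star}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
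\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries Regression under Target Shift for Almost Every Distribution:\\ Optimal Rates and a Discontinuous Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression under target shift with a continuous output, given $n$ labeled training pairs and $m$ unlabeled test inputs. Known rates rest on source or range conditions for an unknown integral operator. We remove these conditions and determine the optimal exponents for almost every training density, in the sense of prevalence. Let the density have smoothness $\beta$ in the $d$-dimensional input and $\tau$ in the output, and let the density ratio have Sobolev smoothness $s>1/2$. With $N=\min\{n,m\}$, and up to an arbitrarily small change of exponent, the optimal error is $N^{-\rho}$ for the test mean and $n^{-\beta/(2\beta+d)}+N^{-\rho}$ for the test regression function, where
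\[
\rho=\frac{s+\tau}{2s+2\tau+1}\quad\text{if }\beta/d<\tau,
\qquad
\rho=\frac{s+\min\{\tau,1/2\}}{2s+2\beta/d+1}\quad\text{if }\beta/d>\tau .
\]
In the first regime, the regression exponent without shift is attained with polynomially fewer test inputs than training pairs. For $\tau>1/2$, the exponent $\rho$ jumps at $\beta/d=\tau$, and on that line no exponent describes almost every density. In all cases, root-$N$ estimation of the test mean is possible only on a negligible set of densities.

\medskip\noindent\textbf{Keywords:} Learning theory, target shift, importance weighting, ill-posed inverse problem, prevalence, minimax rate
\end{abstract}

\section{Introduction}

A predictor is often deployed on a population in which the outcome is distributed differently than it was during training. If the outcome generates the inputs through an unchanged mechanism, one speaks of \emph{target shift} \citep{Saerens2002,Zhang2013}. The standard correction weights each training pair by the ratio of the test and training densities of its output. Without test labels, this ratio has to be inferred from the change in the distribution of the inputs. For finitely many labels this means solving a linear system \citep{Lipton2018}. For a continuous output it means solving an ill-posed integral equation whose kernel is itself unknown.

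\citet{LiuGuo2026} gave a finite-sample analysis of the resulting two-stage method. They assume that the ratio lies in the range of the $\iota$-th power of an operator built from the training distribution. Their regression bound matches the rate without shift when the sample sizes $n_\eta$ and $n_f$ of the two stages satisfy $n_\eta\ge n_f^{1+1/\iota}$. They ask whether the source condition can be weakened, and whether the first stage needs so many samples.

Both questions concern the cost of target shift when the distributions are merely smooth. A worst-case analysis cannot measure this cost. Every smoothness class contains densities under which the input and output are independent, and then the shift cannot be detected. Conditions on the operator exclude such densities, but they express the rate through exponents that are postulated. It remains unclear which exponents occur, and for how many distributions.

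We ask instead what holds for \emph{almost every} smooth training density, in the sense of \citet{Hunt1992}. The exponents then turn out to be explicit functions of smoothness and dimension, except on one critical line.

\medskip\noindent\textbf{Contributions.} Our results use no source, link or completeness assumption.
\begin{itemize}
\item \textbf{Optimal exponents for almost every training density.} We construct importance-weighted estimators of the test regression function and the test mean, and prove matching lower bounds. The error caused by the estimated weights is polynomially smaller than the best possible error of the weights themselves.

\item \textbf{The sample cost of target shift.} If $\beta/d<\tau$, the first stage needs polynomially \emph{fewer} samples than the second. This includes isotropic smoothness in every input dimension $d\ge2$. If $\beta/d>\tau$, we determine exactly when even unlimited test inputs fail to restore the exponent without shift.

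\item \textbf{A discontinuous phase transition.} For $\tau>1/2$, the optimal exponent for the test mean jumps at $\beta/d=\tau$. On this line we prove that there is no almost-everywhere exponent.

\item \textbf{Generic failure of root-$N$ estimation.} The equation $\E[b(X)\mid Y]=Y$, on which semiparametric inference for the test mean is based, has no square-integrable solution for almost every training density.
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:setting} describes the model, the estimators and the theorems. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:proofs} gives the proofs.

\section{Problem Setting and Main Results}\label{sec:setting}

The training pairs $(x_i,y_i)_{i\le n}$ are i.i.d.\ with an unknown density $p$ on $[0,1]^d\times[0,1]$. The test density is $\etaA(y)p(x,y)$, where the density ratio $\etaA$ is also unknown. We observe an independent i.i.d.\ sample $(x_i')_{i\le m}$ of test inputs and put $N=\min\{n,m\}$. Define
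\[
(A_ph)(x)=\int h(y)p(x,y)\dd y,\qquad \ell_p(h)=\iint y\,h(y)p(x,y)\dd x\dd y .
\]
The test inputs have density $A_p\etaA$. We want to estimate the test regression function and the test mean,
\[
\fA=\frac{A_p(y\etaA)}{A_p\etaA},\qquad \thA=\ell_p(\etaA).
\]

Fix $\beta,\tau>0$, $s>1/2$ and $R>1$, and put $\alpha=\beta/d$. We write $C^\beta$ for the H\"older--Zygmund space, which is the usual H\"older space when $\beta$ is not an integer. Let $\cC$ be the Banach space of continuous functions with finite norm
\[
\norm{p}_{\cC}=\sup_y\norm{p(\cdot,y)}_{C^\beta}+\sup_x\norm{p(x,\cdot)}_{C^\tau}.
\]
Let $\cP$ be the set of strictly positive probability densities in $\cC$. It is open in the hyperplane $\{\iint p=1\}$.

\begin{definition}[Almost every density]
A \emph{probe} is a random element $W$ of $\cC$ with compact support and $\iint W=0$. A Borel set $\mathcal N\subseteq\cP$ is \emph{shy} if some probe satisfies $\Pr(p_0+W\in\mathcal N)=0$ for every $p_0\in\cC$. Subsets of such sets are also called shy. A property holds for \emph{almost every} $p\in\cP$ if it fails only on a shy set.
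\end{definition}

Shy sets have empty interior and are closed under countable unions. In finite dimensions they are exactly the Lebesgue null sets \citep{Hunt1992}. Thus an almost-everywhere property holds with probability one after a suitable, arbitrarily small random perturbation of any density in $\cP$.

Let $(e_j)_{j\ge1}$ be the orthonormal wavelet basis of $\cL^2[0,1]$ of \citet{Cohen1993}, with regularity greater than $\max\{\beta,\tau,s,2\}$. Let $(\phi_i)_{i\ge1}$ be the associated isotropic basis on $[0,1]^d$. Both are ordered by level, and the coarsest level is rotated so that $e_1=1$ and $\phi_1=1$. We identify $h\in\cL^2[0,1]$ with its coefficients $h_j=\inner{h,e_j}$ and set
\[
\norm{h}_u^2=\sum_{j\ge1}j^{2u}h_j^2,\qquad u\in\R .
\]
An unadorned $\norm{\cdot}$ is the $\cL^2$, $\ell^2$ or operator norm. The space $\cH=\{h:\norm{h}_s<\infty\}$ is the Sobolev space of order $s$. It is a reproducing kernel Hilbert space because $s>1/2$. The admissible ratios are
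\[
\cE(p)=\Big\{\eta\in\cH:\ \eta\ge0,\ \iint\eta p=1,\ \norm{\eta}_s\le R\Big\}.
\]
For $\etaA\in\cE(p)$, the test input density lies between $\min p/\max p$ and $R\max p$. The excess test risk of a predictor $f$ is therefore equivalent to $\norm{f-\fA}^2$.

The rates are expressed through
\begin{equation}\label{eq:exponents}
a=\frac12+\max\{\alpha,\tau\},\qquad
\kappa=\begin{cases}\tau,&\alpha<\tau,\\ \min\{\tau,1/2\},&\alpha\ge\tau,\end{cases}\qquad
\rho=\frac{s+\kappa}{2(s+a)}<\frac12 .
\end{equation}
We call the parameters \emph{critical} if $\alpha=\tau>1/2$.

\subsection{Estimation Methods}\label{sec:method}

Let $J$ be the largest power of two with $J^{2(s+a)}\le N$. For a small $\delta>0$, put
\[
I=\lfloor J^{1+\delta}\rfloor,\qquad \Phi=(\phi_1,\dots,\phi_I)^\top,\qquad L=\lceil\log_2N\rceil,\qquad \nu=\lfloor N/(2L+2)\rfloor .
\]
Form disjoint batches $0,\dots,L$, each with $\nu$ training pairs and $\nu$ test inputs. From batch $k$ compute the operator $\wh U_k\colon\cH\to\R^I$ and the vector $\wh u_k$ given by
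\[
\wh U_kh=\frac1\nu\sum_{l\in\text{batch }k}h(y_l)\Phi(x_l),\qquad
\wh u_k=\frac1\nu\sum_{l\in\text{batch }k}\Phi(x_l').
\]
Starting from $\eta_0=0$, define
\begin{equation}\label{eq:iteration}
\eta_k=\argmin_{h\in\cH}\ \norm{\wh U_0h-\wh u_k-(\wh U_0-\wh U_k)\eta_{k-1}}^2+\frac1N\norm{h}_s^2,\qquad k=1,\dots,L,
\end{equation}
and let $\wh\eta=\eta_L$. The first iterate is the ridge estimator of \citet{LiuGuo2026} for the input kernel $\Phi(x)^\top\Phi(x')$. Later iterates use fresh batches to remove the bias caused by the error in $\wh U_0$. We keep any negative values of $\wh\eta$, since the analysis relies on cancellation in integrals of $\wh\eta-\etaA$.

There remain $n_f\ge n/2$ unused training pairs. With $D=\lceil n^{1/(2\alpha+1)}\rceil$, set
\[
\wh g_r=\sum_{i\le D}\Big(\frac1{n_f}\sum_{l\text{ unused}}\wh\eta(y_l)\,y_l^r\,\phi_i(x_l)\Big)\phi_i,\qquad r=0,1.
\]
The estimators $\wh f$ and $\wh\theta$ are $\wh g_1/\wh g_0$ and $\int\wh g_1$, each clipped to $[0,1]$. We put $\wh f=0$ where $\wh g_0\le0$.

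\subsection{Main Results}

We state the bounds uniformly over a root-$N$ neighborhood of the training density. Let $\cU_N(p)$ be the set of pairs $(p',\etaA)$ such that
\[
p'\in\cP,\qquad p'\ge p/2,\qquad \norm{p'-p}_{\cC}\le1,\qquad \norm{p'-p}\le N^{-1/2},\qquad \etaA\in\cE(p').
\]
It contains $(p,\etaA)$ for every admissible ratio. In a supremum over $\cU_N(p)$, the data and the targets $\fA,\thA$ are those of the pair $(p',\etaA)$.

\begin{theorem}\label{thm:upper}
Suppose the parameters are not critical. For almost every $p\in\cP$ the following holds. If $\varepsilon>0$ and $\delta$ is small enough in terms of $\varepsilon,s,\alpha,\tau$, then for all sufficiently large $N$,
\[
\sup_{\cU_N(p)}\E|\wh\theta-\thA|\le N^{-\rho+\varepsilon},\qquad
\sup_{\cU_N(p)}\E\norm{\wh f-\fA}\le Cn^{-\frac{\beta}{2\beta+d}}+N^{-\rho+\varepsilon},
\]
where $C$ does not depend on $n$ or $m$.
\end{theorem}

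Neither exponent can be improved.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
\item Suppose the parameters are not critical. For almost every $p\in\cP$, every $\varepsilon>0$ and all sufficiently large $N$,
\[
\inf_{\wt\theta}\sup_{\cU_N(p)}\E|\wt\theta-\thA|\ge N^{-\rho-\varepsilon},\qquad
\inf_{\wt f}\sup_{\cU_N(p)}\E\norm{\wt f-\fA}\ge N^{-\rho-\varepsilon}.
\]
The infima are over all estimators, which may depend on $p$. If $m\le n$, the suprema may be restricted to $p'=p$.
\item Let $\wt f_n$ be any $[0,1]$-valued estimators based on $n$ training pairs and any number $m_n$ of test inputs. For almost every $p\in\cP$, with $\etaA=1$, we have $\E\norm{\wt f_n-\fA}\ge n^{-\beta/(2\beta+d)-\varepsilon}$ for every $\varepsilon>0$ and all sufficiently large $n$.
\end{enumerate}
\end{theorem}

For $\tau>1/2$, the limits of $\rho$ as $\alpha\uparrow\tau$ and as $\alpha\downarrow\tau$ are, respectively,
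\[
\rho_+=\frac{s+\tau}{2s+2\tau+1}\qquad\text{and}\qquad\rho_-=\frac{s+1/2}{2s+2\tau+1}.
\]
The next theorem shows that the critical case has to be excluded above.

\begin{theorem}\label{thm:critical}
Suppose $\alpha=\tau>1/2$. For almost every $p$, the bounds of Theorem~\ref{thm:upper} hold with $\rho_-$ in place of $\rho$, and those of Theorem~\ref{thm:lower}(i) hold with $\rho_+$. For each $\rho'\in(\rho_-,\rho_+)$, the bounds of Theorem~\ref{thm:upper} hold with $\rho'$ on a set that is not shy, and so do those of Theorem~\ref{thm:lower}(i). Hence no single exponent describes the local minimax risk of the test mean at almost every $p$.
\end{theorem}

The proof of the lower bound also gives the following fact, for all $\beta$, $\tau$ and $d$.

\begin{corollary}\label{cor:range}
For almost every $p\in\cP$, no $b\in\cL^2([0,1]^d)$ satisfies $\E[b(X)\mid Y]=Y$.
\end{corollary}

\section{Related Work and Discussions}\label{sec:related}

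\subsection{Generic Properties of Inverse Problems}

The operator $A_p$ also governs nonparametric instrumental regression. Minimax rates there are obtained under link conditions, both for the unknown function \citep{ChenReiss2011} and for its linear functionals \citep{Breunig2016}. Injectivity of the operator is not testable \citep{Canay2013}, and unrestricted ill-posedness rules out uniformly consistent estimation of functionals \citep{Smucler2025}.

The closest precedents for our viewpoint are \citet{Andrews2017} and \citet{Chen2014}, who showed that injectivity is generic. Their results are qualitative and give no rates. \citet{Stinchcombe2002} showed that an instrumental regression function exists only for a shy set of dependent variables. In Corollary~\ref{cor:range} the right-hand side is fixed and the operator varies. \citet{Fraysse2013} proved that the prevalent rates of certain classical estimators equal the minimax rates in direct problems. Theorem~\ref{thm:lower}(ii) is a statement of that kind, included to complete the regression bound.

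Several of our tools have known origins. Randomly perturbing an arbitrary matrix is the idea of smoothed analysis \citep{Sankar2006}. Proposition~\ref{pro:single} uses the standard net argument for tall random matrices \citep{Litvak2005}, and it resembles bounds for random sections of ellipsoids \citep{Hinrichs2021}. The two-point method for linear functionals follows \citet{DonohoLiu1991}. The main new steps are the summation over scales in Proposition~\ref{pro:stable}(iii) and its application to a transposed system, which produces the matching lower bound.

\subsection{Discrete and Continuous Target Shift}

For binary labels, \citet{Maity2022} showed that the minimax rate is the usual nonparametric one plus a parametric term for the class proportions. For continuous outputs, \citet{Zhang2013} proposed kernel mean matching, and \citet{Kim2024} proved consistency of a Tikhonov estimator of the ratio. \citet{LiuGuo2026} obtained explicit rates under source conditions and transferred them to regression through the uniform error of the weights.

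A second line of work concerns finite-dimensional test parameters. \citet{Lee2023} showed that the influence functions for the test mean are indexed by the solutions of $\E[b(X)\mid Y]=Y$. Their root-$n$ estimators, and the efficient sieve estimator of \citet{LiuWangHan2026}, require a solution to exist. One does exist in structured models, for example when $\E[X\mid Y]$ is a nonconstant affine function. Corollary~\ref{cor:range} shows that such models form a shy set, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the rate that replaces root-$n$. The use of independent batches in \eqref{eq:iteration} is related to split-sample instrumental variables \citep{Angrist1995}; see also the debiasing method of \citet{Ghassami2025}.

\subsection{Discussions on Our Results}

Suppose $m=n^{\mu}$ and the parameters are not critical. The optimal regression exponent is then
\[
\min\Big\{\frac{\alpha}{2\alpha+1},\ \rho\min\{\mu,1\}\Big\}.
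\]
If $\alpha<\tau$, then $\rho>\alpha/(2\alpha+1)$, so some $\mu<1$ already gives the exponent without shift. For example, let $\beta=\tau=2$, $d=4$ and $s=1$. A first stage of size $n^{7/12+\varepsilon}$ then suffices for the rate $n^{-1/4}$. If $\alpha>\tau$, the exponent without shift is attainable exactly when $s\ge(2\alpha+1)(\alpha-\kappa)$. The change can be abrupt. For $\tau=2$, $s=1$ and $m\ge n$, the regression exponent drops from $2/5$ to $3/14$ as $\beta/d$ crosses $2$.

The jump has an informal explanation. At resolution $t$, the density has about $t^{-1/\alpha}$ relevant input frequencies and $t^{-1/\tau}$ relevant output frequencies. When $\alpha<\tau$, equations outnumber unknowns at every resolution, so errors at high frequencies leak only weakly into the low frequencies that matter for prediction. When $\alpha>\tau$, the transposed system has this property instead, and by duality it obstructs estimation.

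The ratio itself cannot be estimated in $\cL^2$ faster than $N^{-s/(2s+2a)}$, as shown in the remark in Section~\ref{sec:lower}. An analysis that bounds the prediction error by the error of the weights therefore loses at least the term $\kappa$ in \eqref{eq:exponents}.

Our results have the following limitations.
\begin{itemize}
\item They identify exponents only. The constants and the sample size from which the bounds hold depend on $p$, as they must near a non-identifiable density.
\item The estimators use $\beta$, $\tau$ and $s$. We do not treat adaptation or ratios with $s\le1/2$.
\item A specific structured model may lie in the exceptional set. For such a model, results under operator conditions remain the relevant ones.
\end{itemize}

\section{Proofs of Main Results}\label{sec:proofs}

We first prove stability inequalities for randomly perturbed infinite matrices. Applied to the matrix of $A_p$, they give the upper bounds. Applied to the transpose of an augmented matrix, they give the lower bounds.

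Constants $C,c>0$ may depend on the fixed parameters, on auxiliary exponents, and on the density or matrix under consideration. They never depend on $h$, $J$, $n$, $m$ or the element of $\cU_N(p)$. A \emph{dyadic} integer is a power of two. We write $h_{\le J}$, $h_{>J}$ and $h_{(K/2,K]}$ for restrictions of a sequence.

\subsection{Stability for Almost Every Density}

For an infinite matrix $M$, let $[M]$ be the least number such that, for all integers $I,J\ge1$,
\[
\sum_{i>I}\sum_jM_{ij}^2\le[M]^2I^{-2\alpha},\qquad \sum_i\sum_{j>J}M_{ij}^2\le[M]^2J^{-2\tau}.
\]
Summing over dyadic blocks gives, with $C$ depending only on $t$ and $\tau$,
\begin{equation}\label{eq:HS}
\sum_i\sum_{j>J}j^{2t}M_{ij}^2\le C[M]^2J^{2(t-\tau)},\qquad 0\le t<\tau .
\end{equation}
Define
\[
Q_{J,\delta}(h)=J^a\norm{(Mh)_{\le J^{1+\delta}}}+\norm{h_{>J}}.
\]

\begin{definition}
Let $k>0$. The matrix $M$ is \emph{$k$-stable} if, for every $\delta>0$ and all large dyadic $J$,
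\[
\norm{h}_{-u}\le J^{\delta-u}Q_{J,\delta}(h)\qquad\text{for all }h\in\ell^2,\ 0\le u\le k .
\]
It has \emph{gain} $k$ if, for every $\delta>0$ and all large dyadic $J$, we have $|h_1|\le J^{\delta-k}Q_{J,\delta}(h)$ for all $h\in\ell^2$.
\end{definition}

By H\"older's inequality, stability need only be checked at $u=0$ and $u=k$. A $k$-stable matrix has gain $k$. Both conditions weaken as $\delta$ increases, so countably many $\delta$ suffice.

Let $\xi_{ij}$ be independent and uniform on $[-1,1]$. Define a random matrix $\Xi$ by $\Xi_{11}=0$ and, for the other entries,
\[
\Xi_{ij}=\sigma_{ij}\xi_{ij},\qquad \sigma_{ij}=\frac{\min\{i^{-\alpha},j^{-\tau}\}}{\sqrt{ij}\,(1+\log ij)^{3}} .
\]
Since $\sum_{i,j}(ij)^{-1}(1+\log ij)^{-6}<\infty$, we have $[\Xi]\le C_\Xi$ for a deterministic constant $C_\Xi$. In the next two propositions,
\[
M=M^0+\lambda\Xi,\qquad\text{where $M^0$ is fixed, $[M^0]<\infty$ and $\lambda>0$.}
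\]
We use one elementary fact repeatedly. If an orthogonal projection $P$ annihilates the $k$ leading left singular vectors of an operator $T$, then
\begin{equation}\label{eq:project}
\norm{PT}\le k^{-1/2}\norm{T}_{\HS}.
\end{equation}

\begin{proposition}\label{pro:single}
Let $0<\delta_0<\min\{1,\tau\}$, $t=\tau-\delta_0/4$ and $I=I_J=4\lceil J^{1+\delta_0}\rceil$. Almost surely, for all large dyadic $J$ and all $h\in\ell^2$,
\begin{multline}\label{eq:single}
\Big(\sum_{j\le J}j^{-1}\min\{I^{-\alpha},j^{-\tau}\}^2h_j^2\Big)^{1/2}\\
\le C(\log J)^3\Big(\norm{(Mh)_{\le2I}}+I^{-1/2}\min\big\{I^{-\alpha}\norm{h_{>J}},\ \norm{h_{>J}}_{-t}\big\}\Big).
\end{multline}
\end{proposition}

\begin{proof}
Keep only the rows $I<i\le2I$. Let $M'$ consist of the columns $j\le J$, and $M''$ of the others. These matrices are independent, and we condition on $M''$.

The Hilbert--Schmidt norm of $M''$ is at most $CI^{-\alpha}$ on $\ell^2$. By \eqref{eq:HS}, it is at most $C$ when the domain carries the norm $\norm{\cdot}_{-t}$. Let $P$ be an orthogonal projection of rank $I/2$ that annihilates the $I/4$ leading left singular vectors of each of these two operators. By \eqref{eq:project},
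\[
\norm{PM''h_{>J}}\le CI^{-1/2}\min\big\{I^{-\alpha}\norm{h_{>J}},\ \norm{h_{>J}}_{-t}\big\}.
\]

Divide column $j$ of $M'$ by $\lambda\sigma_{2I,j}$. Since $\sigma_{ij}\ge\sigma_{2I,j}$ in our rows, the resulting matrix satisfies the hypothesis of Lemma~\ref{lem:singular}. Its norm is at most $CJ^C$. Hence, except with probability $\exp(CJ\log J-I)$,
\[
\norm{PM'h_{\le J}}\ge c_0\lambda\Big(\sum_{j\le J}I\sigma_{2I,j}^2h_j^2\Big)^{1/2}\qquad\text{for all }h .
\]
We have $\sqrt I\sigma_{2I,j}\ge c(\log J)^{-3}j^{-1/2}\min\{I^{-\alpha},j^{-\tau}\}$ and $\norm{PM'h_{\le J}}\le\norm{(Mh)_{\le2I}}+\norm{PM''h_{>J}}$. This gives \eqref{eq:single}. The failure probabilities are summable, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{proposition}\label{pro:stable}
Almost surely:
\begin{enumerate}[(i)]
\item $M$ is $1/2$-stable;
\item $M$ has gain $a-\alpha$;
\item if $\alpha<\tau$, then $M$ is $\tau$-stable.
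\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\delta>0$ and write $Q=Q_{J,\delta}(h)$. Apply Proposition~\ref{pro:single} with $\delta_0<\delta/(a+1)$. For large $J$ we have $2I_J\le J^{1+\delta}$, and the right side of \eqref{eq:single} is at most $CJ^{\delta_0-a}Q$.

(i) The left side of \eqref{eq:single} is at least $I^{1/2-a}\norm{h_{\le J}}_{-1/2}$. Thus $\norm{h_{\le J}}_{-1/2}\le CJ^{(a+1)\delta_0-1/2}Q$. The claim follows from
\[
\norm{h}_{-u}\le J^{1/2-u}\norm{h_{\le J}}_{-1/2}+J^{-u}\norm{h_{>J}},\qquad 0\le u\le1/2 .
\]

(ii) The left side of \eqref{eq:single} is also at least $I^{-\alpha}|h_1|$. Thus $|h_1|\le CJ^{(a+1)\delta_0+\alpha-a}Q$.

(iii) Here $a=\tau+1/2$. Take $\delta_0$ so small that also $\alpha(1+\delta_0)\le\tau$, which gives $I_K^{-\alpha}\ge cK^{-\tau}$. Use \eqref{eq:single} at a large dyadic scale $K$, keeping only $K/2<j\le K$ on the left. The weights of these coordinates are at least $cK^{-\tau-1/2}$, so
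\[
\norm{h_{(K/2,K]}}_{-t}\le CK^{1/2+\delta_0}\norm{(Mh)_{\le2I_K}}+C(\log K)^3K^{-\delta_0/4}\norm{h_{>K}}_{-t}.
\]
The coefficients of the last term are summable over dyadic $K$. Choose a dyadic $K_1$ such that \eqref{eq:single} holds at all scales $K\ge K_1$ and these coefficients sum to at most $1/2$ over $K>K_1$. Summing over $K_1<K\le J$ yields
\[
\norm{h_{>K_1}}_{-t}\le CJ^{1/2+\delta_0}\norm{(Mh)_{\le2I_J}}+\tfrac12\norm{h_{>K_1}}_{-t}+J^{-t}\norm{h_{>J}}.
\]
Therefore $\norm{h_{>K_1}}_{-t}\le CJ^{\delta_0-\tau}Q$. Finally, \eqref{eq:single} at the fixed scale $K_1$ gives
\begin{equation}\label{eq:low}
\norm{h_{\le K_1}}\le C\big(J^{-a}Q+\norm{h_{>K_1}}_{-t}\big).
\end{equation}
Hence $\norm{h}_{-\tau}\le\norm{h}_{-t}\le CJ^{\delta_0-\tau}Q$. The case $u=0$ is part of (i).
\end{proof}

We now attach two matrices to a function $p\in\cC$. The first is $M(p)_{ij}=\inner{A_pe_j,\phi_i}$. The second has $\ell_p$ as an additional row, and its columns are chosen so that this row can be perturbed independently of the others.

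Let $\psi_1,\psi_2,\dots$ list, in order, the wavelets supported in $(0,1/2)$ whose translates $\psi_j'=\psi_j(\cdot-1/2)$ also belong to the basis. At level $l$ there are $2^{l-1}-O(1)$ of them. Thus the indices of $\psi_j$ and $\psi_j'$ in the basis are comparable to $j$. Put
\[
\chi_j=\psi_j-\psi_j',\qquad v_j=(2y+1)\psi_j+(2y-1)\psi_j',\qquad w_j=-2(\psi_j+\psi_j').
\]
Translating the integrals over $(1/2,1)$ to $(0,1/2)$ shows that
\begin{equation}\label{eq:biorth}
\inner{v_j,\chi_k}=\inner{w_j,y\chi_k}=\mathbf 1_{j=k},\qquad \inner{v_j,y\chi_k}=\inner{w_j,\chi_k}=0 .
\end{equation}
For example, $\inner{v_j,y\chi_k}=\int\{y(2y+1)-(y+\frac12)2y\}\psi_j\psi_k=0$. Also $\int v_j=\int w_j=0$, because the wavelets have two vanishing moments. Define
\[
\wt M(p)_{1j}=\ell_p(\chi_j),\qquad \wt M(p)_{i+1,j}=\inner{A_p\chi_j,\phi_i}.
\]
Parseval's identity in one variable and Lemma~\ref{lem:wavelet} in the other, applied to $p$ and $yp$, give
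\begin{equation}\label{eq:bracket}
[M(p)]+[\wt M(p)]\le C\norm{p}_{\cC}.
\end{equation}

Conversely, for a matrix $Z$ put
\[
W_Z=\sum_{i,j}Z_{ij}\phi_i(x)e_j(y),\qquad
\wt W_Z=\sum_jZ_{1j}w_j(y)+\sum_{i,j}Z_{i+1,j}\phi_i(x)v_j(y).
\]
Then $M(W_Z)=Z$, and $\wt M(\wt W_Z)=Z$ by \eqref{eq:biorth}. Both functions have integral zero if $Z_{11}=0$. For dyadic $I,J$, let $z_{IJ}$ be $\sqrt{IJ}$ times the largest $|Z_{ij}|$ with $I/2<i\le I$ and $J/2<j\le J$. Lemma~\ref{lem:wavelet} shows that $W=W_Z$ and $W=\wt W_Z$ both satisfy
\begin{equation}\label{eq:synthesis}
\norm{W}_\infty\le C\sum_{I,J}z_{IJ},\qquad
\norm{W}_{\cC}\le C\Big(\sup_II^\alpha\sum_Jz_{IJ}+\sup_JJ^\tau\sum_Iz_{IJ}\Big).
\end{equation}

\begin{proposition}\label{pro:generic}
For almost every $p\in\cP$, the matrix $M(p)$ is $\kappa$-stable and $\wt M(p)^\top$ has gain $a-\tau$. If the parameters are not critical, then $\wt M(p)^\top$ has gain $a-\kappa$ for almost every $p$.
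\end{proposition}

\begin{proof}
By \eqref{eq:synthesis}, block $(I,J)$ of $W_\Xi$ or $\wt W_\Xi$ has $\cC$-norm at most $C(1+\log IJ)^{-3}$. This is summable over dyadic $I,J$. Both random functions are therefore continuous images of a compact product of intervals, so they are probes. For fixed $J$ and $\delta$, the inequalities that define stability and gain are closed conditions on $p$. Hence the exceptional sets are Borel.

For every $p_0$ we have $M(p_0+W_\Xi)=M(p_0)+\Xi$. This matrix is almost surely $\kappa$-stable by Proposition~\ref{pro:stable}(i) and (iii).

Likewise $\wt M(p_0+\wt W_\Xi)^\top=\wt M(p_0)^\top+\Xi^\top$. Transposition interchanges $\alpha$ and $\tau$ and leaves $a$ unchanged. Proposition~\ref{pro:stable}(ii) therefore gives gain $a-\tau$, which settles the case $\kappa=\tau$. In the remaining noncritical case, $\alpha>\tau$ and $\kappa=1/2$. Part (iii) then gives gain $\alpha=a-\kappa$.
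\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By Proposition~\ref{pro:generic}, it suffices to prove the following statement and take $k_0=\kappa$.

\begin{proposition}\label{pro:upper}
If $p\in\cP$ and $M(p)$ is $k_0$-stable with $0<k_0\le\tau$, then the bounds of Theorem~\ref{thm:upper} hold at $p$ with $(s+k_0)/(2s+2a)$ in place of $\rho$.
\end{proposition}

\begin{proof}
Use the notation of Section~\ref{sec:method}, with $\delta<\min\{1,k_0,(s-1/2)/2\}$. Then
\[
N^{-1/2}\asymp J^{-s-a},\qquad \epsilon_N:=LJ^{1/2-s+2\delta}\to0 .
\]
Fix $(p',\etaA)\in\cU_N(p)$, and let $Uh=\E[h(Y)\Phi(X)]$ under $p'$. Put
\[
\norm{h}_*^2=\norm{Uh}^2+N^{-1}\norm{h}_s^2 .
\]
Since $\norm{Uh-(M(p)h)_{\le I}}\le N^{-1/2}\norm{h}$ and $\norm{h_{>J}}\le J^{-s}\norm{h}_s$, we have $Q_{J,\delta}(h)\le CJ^a\norm{h}_*$. Stability gives
\begin{equation}\label{eq:energy}
\norm{h}_{-u}\le CJ^{a-u+\delta}\norm{h}_*,\qquad h\in\cH,\ 0\le u\le k_0 .
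\end{equation}

\emph{Step 1: the empirical operator.} Let $\Delta=\wh U_0-U$. We claim that, with probability at least $1-1/N$,
\begin{equation}\label{eq:Delta}
\norm{\Delta h}\le CL\sqrt{I/N}\,\big(\norm{h}+I^{-s}\norm{h}_s\big)\qquad\text{for all }h\in\cH .
\end{equation}
Put $\omega_j=\max\{1,j/I\}^s$ and $\Psi(y)=(e_j(y)/\omega_j)_{j\ge1}$. Then $\Delta h$ is the centered empirical mean of $\Phi(X)\Psi(Y)^\top$ applied to $(\omega_jh_j)_j$. The latter vector has norm at most $\norm{h}+I^{-s}\norm{h}_s$.

Lemma~\ref{lem:wavelet} and $s>1/2$ give $\norm{\Phi(x)}^2+\norm{\Psi(y)}^2\le CI$ and, for $K\ge I$, $\norm{\Psi(y)_{>K}}^2\le CI^{2s}K^{1-2s}$. We may therefore discard the columns beyond a fixed power of $N$ at a cost of $1/N$ in operator norm. Since $p'$ is bounded, $\E\Phi\Phi^\top$ and $\E\Psi\Psi^\top$ have bounded norms. Each summand thus has norm and matrix variance at most $CI$. Lemma~\ref{lem:bernstein} bounds the centered mean by $C(\sqrt{IL/\nu}+IL/\nu)$ with the stated probability. As $IL/\nu\to0$, this proves \eqref{eq:Delta}.

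Both losses are at most $1$, so the complementary event contributes at most $1/N$ to the risks. From now on we condition on batch $0$ and assume \eqref{eq:Delta}. Together with \eqref{eq:energy}, it gives $\norm{\Delta h}\le C\epsilon_N\norm{h}_*$. With adjoints taken in $\cH$, define
\[
S=\wh U_0^*\wh U_0+N^{-1}\mathrm{Id},\qquad V=S^{-1/2}\wh U_0^*,\qquad G=V\Delta S^{-1/2}.
\]
Then $\norm{V}\le1$ and $\norm{h}_*\le\norm{S^{1/2}h}_s+\norm{\Delta h}$. For large $N$ it follows that
\begin{equation}\label{eq:contraction}
\norm{h}_*\le2\norm{S^{1/2}h}_s,\qquad \norm{G}\le1/2 .
\end{equation}

\emph{Step 2: error decomposition.} Let $\zeta_k=\wh u_k-U\etaA-(\wh U_k-U)\eta_{k-1}$. Given the earlier batches, $\zeta_k$ has mean zero. Its covariance has norm at most $C\nu^{-1}(1+\norm{\eta_{k-1}}^2)$, because the densities are bounded and the $\phi_i$ are orthonormal. The response vector in \eqref{eq:iteration} is
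\[
\wh u_k+(\wh U_0-\wh U_k)\eta_{k-1}=\wh U_0\etaA+\Delta(\eta_{k-1}-\etaA)+\zeta_k .
\]
Thus $z_k=S^{1/2}(\eta_k-\etaA)$ satisfies $z_k=Gz_{k-1}+V\zeta_k-N^{-1}S^{-1/2}\etaA$. Iterating gives
\[
z_k=-G^{k-1}V\Delta\etaA-\sum_{l=1}^kG^{k-l}N^{-1}S^{-1/2}\etaA+\sum_{l=1}^kG^{k-l}V\zeta_l .
\]
The first term has norm at most $C2^{-k}L\sqrt{I/N}$, and the second at most $2RN^{-1/2}$. The third is a sum of martingale differences. For any bounded operator $F$ from $\cH$ to a Hilbert space we obtain
\begin{multline}\label{eq:master}
\E\norm{F(\eta_k-\etaA)}^2\le\frac CN\norm{FS^{-1/2}}^2\big(1+4^{-k}L^2I\big)\\
+\frac{CL}{N}\sum_{l=1}^k\norm{FS^{-1/2}G^{k-l}V}_{\HS}^2\big(1+\E\norm{\eta_{l-1}}^2\big).
\end{multline}

\emph{Step 3: the weights are bounded in $\cL^2$.} Let $F$ be the inclusion of $\cH$ in $\cL^2$. By \eqref{eq:energy} and \eqref{eq:contraction}, $\norm{FS^{-1/2}}\le CJ^{a+\delta}$. Also $\norm{V}_{\HS}^2\le I$. Hence \eqref{eq:master} gives
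\[
\E\norm{\eta_k-\etaA}^2\le C\epsilon_N^2\Big(1+\max_{l<k}\E\norm{\eta_l}^2\Big).
\]
For large $N$, induction shows that $\E\norm{\eta_k}^2\le(R+1)^2$ for all $k\le L$.

\emph{Step 4: the integrated error of the weights.} Let $F_rh=A_{p'}(y^rh)$ for $r=0,1$, and let $u=k_0-\delta<\tau$. Applying \eqref{eq:HS} and \eqref{eq:bracket} to $y^rp'$ gives $\sum_jj^{2u}\norm{F_re_j}^2\le C$. So $F_r$ has bounded Hilbert--Schmidt norm when its domain carries $\norm{\cdot}_{-u}$. By \eqref{eq:energy} and \eqref{eq:contraction}, $\norm{F_rS^{-1/2}}_{\HS}\le CJ^{a-k_0+2\delta}$. Since $4^{-L}L^2I\le C$, inequality \eqref{eq:master} with $k=L$ yields
\begin{equation}\label{eq:weak}
\E\norm{F_r(\wh\eta-\etaA)}^2\le CLJ^{-2(s+k_0)+4\delta}.
\end{equation}

\emph{Step 5: the second stage.} Put $g_r=F_r\etaA$. Then $\fA=g_1/g_0$, $g_0\ge c$ and $\norm{g_r}_{C^\beta}\le C$. Given $\wh\eta$, the mean of $\wh g_r$ is the projection of $F_r\wh\eta$ onto the span of $\phi_1,\dots,\phi_D$. Each coefficient has variance at most $C\norm{\wh\eta}^2/n$. By Step 3,
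\begin{align*}
\E\norm{\wh g_r-g_r}^2&\le C\big(D/n+D^{-2\alpha}+\E\norm{F_r(\wh\eta-\etaA)}^2\big),\\
\E|\wh\theta-\thA|^2&\le C\big(1/n+\E\norm{F_1(\wh\eta-\etaA)}^2\big).
\end{align*}
Treating the cases $\wh g_0\ge g_0/2$ and $\wh g_0<g_0/2$ separately gives the pointwise bound
\[
|\wh f-\fA|\le2\big(|\wh g_0-g_0|+|\wh g_1-g_1|\big)/g_0 .
\]
Substituting \eqref{eq:weak} and the values of $D$ and $J$, and taking $\delta$ small, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Part (i) follows from Proposition~\ref{pro:generic} and the next proposition with $k_0=a-\kappa$.

\begin{proposition}\label{pro:lower}
If $p\in\cP$ and $\wt M(p)^\top$ has gain $k_0>0$, then the conclusions of Theorem~\ref{thm:lower}(i) hold at $p$ with $(s+a-k_0)/(2s+2a)$ in place of $\rho$.
\end{proposition}

\begin{proof}
Take $J$ and $I$ as in Section~\ref{sec:method}, with $(s+1)\delta<k_0$. For large $N$ and all $z\in\ell^2$,
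\[
|z_1|\le J^{\delta-k_0}\big(J^a\norm{(\wt M(p)^\top z)_{\le I}}+\norm{z_{>J}}\big).
\]
By the Hahn--Banach theorem there are $\mu\in\R^I$ and a sequence $\mu'$ supported on indices greater than $J$ such that, for all $z$,
\[
z_1=\inner{\mu,(\wt M(p)^\top z)_{\le I}}+\inner{\mu',z},\qquad \norm{\mu}\le J^{a+\delta-k_0},\qquad \norm{\mu'}\le J^{\delta-k_0}.
\]
Let $h^\circ=\sum_{j\le I}\mu_j\chi_j$. Testing with the coordinate vectors gives $\ell_p(h^\circ)=1$ and $\inner{A_ph^\circ,\phi_i}=-\mu_{i+1}'$. Consequently,
\begin{equation}\label{eq:witness}
\ell_p(h^\circ)=1,\quad \int A_ph^\circ=0,\quad \norm{A_ph^\circ}\le J^{\delta-k_0},\quad \norm{h^\circ}_s\le CJ^{s+a-k_0+(s+1)\delta}.
\end{equation}
For a small constant $c_2>0$, put $\omega=c_2J^{k_0-s-a-(s+1)\delta}$ and $h=\omega h^\circ$. Then
\[
\norm{h}_\infty+\norm{h}_s\le Cc_2,\qquad \norm{A_ph}\le Cc_2N^{-1/2},\qquad \norm{A_ph}=o(\omega).
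\]
We compare the pair $(p,1)$ with a pair $(p',1+h)$.

If $m\le n$, take $p'=p$. The training samples have the same law, and the test input densities differ by $A_ph$.

If $m>n$, take
\[
p'(x,y)=p(x,y)-\frac{(A_ph)(x)}{\int(1+h)} .
\]
Then $\iint p'=1$ and $A_{p'}(1+h)=A_p1$, so the test inputs have the same law. Moreover, $\norm{p'-p}\le Cc_2N^{-1/2}$ and $\norm{p'-p}_{\cC}\le Cc_2$.

In either case both pairs lie in $\cU_N(p)$ when $c_2$ is small. As $p$ is bounded below, the Kullback--Leibler divergence between the two laws of the data is at most $Cc_2^2$. The test means differ by exactly $\omega$, because $\int A_ph=0$. Each test mean is the integral of the regression function against the test input density. These densities are bounded and differ by $o(\omega)$ in $\cL^2$, so the two regression functions are at distance at least $c\omega$. Le Cam's two-point inequality bounds both minimax risks below by $c\omega$. Taking $\delta$ small gives the claim.
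\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
A solution $b$ would give $\ell_p(h)=\inner{b,A_ph}$ for all $h$. For almost every $p$, \eqref{eq:witness} holds with $k_0=a-\tau>0$. We would get $1\le\norm{b}J^{\delta-k_0}$ for all large dyadic $J$, which is impossible.
\end{proof}

\begin{remark}
For any $p\in\cP$, the sequences $h$ supported on $(J,3J]$ with $(M(p)h)_{\le J}=0$ form a space of dimension at least $J$. On this space $M(p)$ has Hilbert--Schmidt norm at most $CJ^{1/2-a}$. Some unit vector $h$ in it therefore has $\norm{A_ph}\le CJ^{-a}$ and $\int A_ph=0$. The two-point argument above, applied to $c_2J^{-s}h$, shows that the $\cL^2$ minimax risk for $\etaA$ over $\cU_N(p)$ is at least $cN^{-s/(2s+2a)}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
It suffices to treat one $\varepsilon>0$. Let $r_n=n^{-\alpha/(2\alpha+1)-\varepsilon}$. The risk is continuous in $p$, so the set on which it is at most $r_n$ infinitely often is Borel. We use the probe
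\[
W=\sum_{i\ge1}\sigma_{i1}\xi_{i1}\phi_i(x)(y-\tfrac12).
\]
It leaves the input density $A_p1$ unchanged, and it adds $\sum_i\sigma_{i1}\xi_{i1}\phi_i/(12A_p1)$ to the regression function.

Fix $p_0$. The event $p_0+W\in\cP$ is a countable union of events, each determined by finitely many $\xi_{i1}$, on which $p_0+W\ge c>0$ whatever the other coordinates are. Condition on those finitely many coordinates. For large $n$, let $D=\lceil n^{1/(2\alpha+1)}\rceil$ and condition further on everything except $\xi=(\xi_{i1})_{D<i\le2D}$.

Let $P_\xi$ be the law of the data and $f_\xi$ the regression function. The likelihood ratio of $P_\xi$ with respect to $P_0$ has second moment at most $(1+CD^{-2\alpha})^n\le e^{CD}$. For a fixed function $f$, the set of $\xi$ with $\norm{f-f_\xi}\le2r_n$ has diameter at most $Cr_n/\sigma_{2D,1}\le\sqrt D\,n^{-\varepsilon/2}$. Its uniform probability is thus at most $(Cn^{-\varepsilon/2})^D$. By the Cauchy--Schwarz inequality,
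\[
\E_\xi P_\xi\big(\norm{\wt f_n-f_\xi}\le2r_n\big)\le e^{CD}(Cn^{-\varepsilon/2})^{D/2}\le e^{-D}
\]
for large $n$. If the risk at $\xi$ is at most $r_n$, the inner probability is at least $1/2$. Such $\xi$ have probability at most $2e^{-D}$, which is summable in $n$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:critical}}

Let $\alpha=\tau>1/2$. The first assertion follows from Propositions~\ref{pro:generic}, \ref{pro:upper} and~\ref{pro:lower} with $k_0=1/2$.

For the second we construct a perturbation that provides more equations than unknowns at every scale. Let $\Lambda\ge4$ be a large absolute dyadic constant, and let $K_0\ge2$ be dyadic. Define a random matrix $\Gamma$, independent of $\Xi$, as follows. For each dyadic $K\ge K_0$, the entries with
\[
\Lambda K<i\le2\Lambda K,\qquad K/2<j\le K
\]
are independent and uniform on $[-K^{-1-\tau},K^{-1-\tau}]$. All other entries vanish. These blocks occupy disjoint rows, and $[\Gamma]\le C$.

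\begin{proposition}\label{pro:critical}
Let $0<t<\tau$. There is $c_1>0$, depending only on $t$ and $\tau$, with the following property. If $\lambda>0$ and $[M^0]+\lambda C_\Xi\le c_1$, then $M=M^0+\lambda\Xi+\Gamma$ is almost surely $t$-stable.
\end{proposition}

\begin{proof}
Conditionally on $\Gamma$, Propositions~\ref{pro:single} and~\ref{pro:stable} apply to $M$. This settles the case $u=0$.

For $u=t$, condition instead on $\Xi$. Put $M^1=M^0+\lambda\Xi$ and $t'=(t+\tau)/2$. For dyadic $K\ge K_0$, let $I=\Lambda K$ and keep only the rows $I<i\le2I$. Choose an orthogonal projection $P$ of rank $I/2$ that annihilates the first $K$ columns of $M^1$ and the $I/4$ leading left singular vectors of its remaining columns, the domain having norm $\norm{\cdot}_{-t'}$. By \eqref{eq:HS} and \eqref{eq:project},
\[
\norm{PM^1h}\le Cc_1K^{t'-a}\norm{h_{>K}}_{-t'}.
\]
The $I\times(K/2)$ block of $K^{1+\tau}\Gamma$ has norm at most $C\sqrt I$, with $C$ absolute, except with probability $2e^{-I}$ \citep[Theorem~4.4.5]{Vershynin2018}. If $\Lambda$ is large, the failure probabilities in Lemma~\ref{lem:singular} are therefore summable in $K$. So almost surely, for all large $K$ and all $h$,
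\[
\norm{P\Gamma h}\ge c_0K^{-a}\norm{h_{(K/2,K]}}.
\]

Put $b_K=K^{-t}\norm{h_{(K/2,K]}}$. Then $\norm{h_{>K}}_{-t'}\le CK^{t-t'}\sup_{K'>K}b_{K'}$. The last two displays give
\[
b_K\le CK^{a-t}\norm{(Mh)_{\le2\Lambda K}}+Cc_1\sup_{K'>K}b_{K'},
\]
where $C$ depends only on $t$ and $\tau$. Choose $c_1$ with $Cc_1\le1/2$.

Fix a large dyadic $K_1$, and write $b^*=\sup_{K>K_1}b_K<\infty$ and $Q=Q_{J,\delta}(h)$. For large $J$, we have $b_K\le CJ^{-t}Q+b^*/2$ if $K_1<K\le J$, and $b_K\le J^{-t}Q$ if $K>J$. Hence $b^*\le CJ^{-t}Q$, and
\[
\norm{h_{>K_1}}_{-t}\le Cb^*\log J+J^{-t}\norm{h_{>J}}\le CJ^{-t}Q\log J .
\]
Proposition~\ref{pro:single} at scale $K_1$, with $\tau-\delta_0/4\ge t$, gives \eqref{eq:low} for the remaining coordinates. Thus $\norm{h}_{-t}\le J^{\delta-t}Q$ for large $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Fix $t\in(1/2,\tau)$ and let $Z=\lambda\Xi+\Gamma$. By \eqref{eq:synthesis}, every realization of $W_Z$ and of $\wt W_{Z^\top}$ lies in $\cC$ and has uniform norm at most $C(\lambda+K_0^{-\tau})$. Choose $K_0$ large and $\lambda,r>0$ small. Note that $[M(1)]=[\wt M(1)]=0$. By \eqref{eq:bracket} and Proposition~\ref{pro:critical}, the following statements hold almost surely for each $g\in\cC$ with $\iint g=0$ and $\norm{g}_{\cC}\le r$:
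\begin{enumerate}[(a)]
\item $p=1+g+W_Z$ lies in $\cP$, and $M(p)$ is $t$-stable;
\item $p=1+g+\wt W_{Z^\top}$ lies in $\cP$, and $\wt M(p)^\top$ is $t$-stable.
\end{enumerate}

Let $W$ be any probe, independent of $Z$. Its support is compact, so $\Pr(\norm{W-g_0}_{\cC}\le r)>0$ for some $g_0$ in the support. Apply (a) with $g=W-g_0$. Stability is a measurable condition on countably many matrix entries, so Fubini's theorem gives a realization of $Z$ for which $M(1-g_0+W_Z+W)$ is $t$-stable, and $1-g_0+W_Z+W\in\cP$, with positive probability over $W$. Since $W$ was arbitrary, the set of $p\in\cP$ with $M(p)$ $t$-stable is not shy. By (b), the same is true of the set on which $\wt M(p)^\top$ has gain $t$.

On the first set, Proposition~\ref{pro:upper} gives the upper bounds with exponent $(s+t)/(2s+2a)$. On the second, Proposition~\ref{pro:lower} gives the lower bounds with exponent $(s+a-t)/(2s+2a)$. Each expression ranges over $(\rho_-,\rho_+)$ as $t$ ranges over $(1/2,\tau)$. An exponent valid almost everywhere would have to be at least $\rho_+$ and at most $\rho_-$, which is impossible.
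\end{proof}

\subsection{Auxiliary Lemmas}

\begin{lemma}[\citealp{Cohen1993}; \citealp{GineNickl2016}, Section~4.3]\label{lem:wavelet}
For dyadic $K$, the functions $\sum_{K/2<i\le K}|\phi_i|$ and $\sum_{K/2<j\le K}|e_j|$ are bounded by $C\sqrt K$. Moreover,
\[
\norm{g}_{C^\beta}\asymp\sup_ii^{\alpha+1/2}|\inner{g,\phi_i}|,\qquad \norm{h}_{C^\tau}\asymp\sup_jj^{\tau+1/2}|h_j|,\qquad \norm{h}_\infty\le C\norm{h}_s ,
\]
and multiplication by $y$ is bounded on $C^\tau$.
\end{lemma}

\begin{lemma}[\citealp{Tropp2012}, Theorem~1.6]\label{lem:bernstein}
Let $Z_l$ be independent centered $d_1\times d_2$ random matrices with $\norm{Z_l}\le B$. If $\sum_l\E Z_lZ_l^\top$ and $\sum_l\E Z_l^\top Z_l$ have norm at most $v$, then for $x>0$,
\[
\Pr\Big(\Big\lVert\sum_lZ_l\Big\rVert\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:singular}
There are absolute constants $c_0,C_0>0$ with the following property. Let $Z$ be an $I\times J$ matrix with independent entries, each uniform on an interval of length at least $2$. Let $P$ be a fixed orthogonal projection in $\R^I$ of rank $k\ge I/2$. Then for $B\ge1$,
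\[
\Pr\Big(\min_{\norm{h}=1}\norm{PZh}\le c_0\sqrt I,\ \ \norm{Z}\le B\sqrt I\Big)\le(C_0B)^Je^{-I}.
\]
\end{lemma}

\begin{proof}
We use Theorem~1.1 of \citet{Rudelson2015}: if a random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection onto a $k$-dimensional subspace has density at most $(CK)^k$.

Fix a unit vector $h$. The one-dimensional case shows that the independent coordinates of $Zh$ have densities bounded by an absolute constant. A second application bounds the density of $PZh$ by $C^k$. The volume formula for a ball then gives $\Pr(\norm{PZh}\le2c_0\sqrt I)\le(Cc_0)^k\le e^{-I}$ for small $c_0$. Now take a union bound over a $(c_0/B)$-net of the unit sphere with at most $(3B/c_0)^J$ points.
\end{proof}

\end{document}
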